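# Optimal confidence regions from stochastic gradient tracking with slowly decaying or constant stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Confidence regions for distributed stochastic gradient tracking are known for stepsizes of order $t^{-\alpha}$ with $1/2<\alpha<1$. We determine what can be inferred from a single run of length $k$, with one gradient per sample, for every $\alpha\in[0,1)$. The network and the dimension $d$ are fixed, the objective is strongly convex, and the agents have independent nondegenerate noise. If the gradients have Hölder smoothness $s>1/\alpha$ and the noise has enough moments, polynomial regression along the trajectory gives a $\sqrt k$-asymptotically normal estimator and valid confidence ellipsoids, with an explicit covariance $\Sigma_\alpha$. Under additive Gaussian noise, $\Sigma_\alpha$ is the exact local minimax bound. It equals the classical sandwich matrix if and only if $\alpha\ge1/2$, and has order $\alpha^{-d/2}$ as $\alpha\to0$. In the Gaussian model we also find the minimax order of the confidence radius for all $s>1$ and $\alpha\in[0,1)$. It is $k^{-1/2}$ if and only if $\alpha s\ge1$, and it is $k^{-s/(2s+d)}$ for a sufficiently small constant stepsize.

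*Key words:* confidence regions, stochastic gradient tracking, constant stepsize, efficiency bound, minimax rate

## 1 Introduction

We consider $n$ agents that cooperate over a network to solve the distributed stochastic optimization problem

$$\min_{x\in\mathbb R^d}\ f(x)=\sum_{j=1}^n f_j(x),\qquad f_j(x)=\mathbb E[g_j(x;\zeta_j)].\tag{1}$$

Agent $j$ samples gradients of its own objective only. A standard solver is the distributed stochastic gradient tracking method (DSGT) [15].

Zhao and Liu [18] showed how each agent can obtain a confidence region for the solution $x^*$ from a run of DSGT. For stepsizes $\gamma_t=a/(t+b)^\alpha$ with $1/2<\alpha<1$, they proved that the averaged iterates are asymptotically normal with the sandwich covariance $H^{-1}SH^{-1}$. Here $H$ is the Hessian and $S$ the noise covariance at $x^*$. They estimated this matrix by extending the methods of [2], and left constant stepsizes open. The sandwich matrix is the classical efficiency bound [4]. For recent work on local inference in decentralized stochastic gradient descent (SGD), see [11].

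The condition $\alpha>1/2$ goes back to Polyak and Juditsky [14]. For a nonquadratic objective the average generally has a bias of order $\gamma_k$, which is not negligible when $\alpha\le1/2$. Larger stepsizes are nevertheless popular because they forget the initial point quickly. Their bias, Gaussian approximation and Richardson–Romberg extrapolation are studied in [3,8,10,16]. These works analyze particular estimators.

Two other lines of work are close to ours. Regression on the points visited by stochastic approximation appears in [6]. Ni and Huo [13] use it to estimate the sandwich matrix at the minimax rate $k^{-(1-\alpha)/2}$ for $\alpha>1/2$; see also [1]. Passive stochastic approximation [12] finds a root at a nonparametric rate from externally generated query points.

The aim of this paper is to decide whether the barrier at $\alpha=1/2$ is a defect of averaging or a lack of information in the run. Our contributions are as follows.

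1. **Inference for every decaying stepsize.** For $0<\alpha<1$, gradient smoothness $s>1/\alpha$ and $4\lfloor1/\alpha\rfloor$ noise moments, we construct asymptotically exact confidence ellipsoids of radius $\mathcal O_p(k^{-1/2})$ (Theorem 3). DSGT is left unchanged, and no Hessians or extra gradients are needed.

2. **The exact efficiency bound.** Under additive Gaussian noise, our estimator is locally minimax, and no locally valid region has smaller limiting volume (Theorem 4). The optimal covariance is the sandwich matrix for $\alpha\ge1/2$. For $\alpha<1/2$ it is strictly larger in every direction, so no debiasing of the run restores classical efficiency (Theorem 5).

3. **All remaining cases, including constant stepsizes.** Under additive Gaussian noise, the minimax confidence radius has order
$$k^{-\min\{1/2,\ s(2+\alpha d)/(4s+2d)\}}$$
for all $s>1$ and $0\le\alpha<1$, with $a$ small if $\alpha=0$ (Theorem 7). Thus, at a constant stepsize, no estimator obeys a $\sqrt k$ limit theorem about $x^*$ uniformly over a Hölder class.

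Throughout, $n$ and $d$ are fixed, $f$ is strongly convex, and the agents' noises are independent and nondegenerate. The lower bounds concern all functions of one run. They do not cover methods that evaluate a sample twice, such as extrapolation from coupled runs. We know of no earlier version of these results for $\alpha<1/2$, even for SGD on one machine.

Section 2 gives the setting. Section 3 constructs the region, and Section 4 proves its optimality. Section 5 treats constant stepsizes and limited smoothness. Section 6 evaluates the bound numerically.

## 2 Notation and preliminary conditions

We write $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$. Dropping the agent index stacks the agents' vectors, and a bar denotes their average. The weight matrix $A=[a_{ij}]$ acts blockwise on stacked vectors. The stepsize is $\gamma_t=a/(t+b)^\alpha$ with $a,b>0$ and $0\le\alpha<1$.

**Algorithm 1** (DSGT [15]). Start from deterministic points $x_{j,0}$. With $G_{j,t}=\nabla g_j(x_{j,t};\zeta_{j,t})$ and $y_0=G_0$, iterate

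$$x_{t+1}=Ax_t-\gamma_ty_t,\qquad y_{t+1}=Ay_t+G_{t+1}-G_t.\tag{2}$$

The *run* consists of $x_0$ and all $G_{j,t}$ with $t<k$. Estimators and regions are measurable functions of the run. Let $\mathcal F_t=\sigma(\zeta_{j,\tau}:j\le n,\ \tau<t)$ and

$$H=\nabla^2f(x^*),\qquad S_j=\operatorname{Cov}(\nabla g_j(x^*;\zeta_j)),\qquad S=\sum_jS_j .$$

**Assumption 1 (Objective function).** The function $f$ is $\mu$-strongly convex, $\|x^*\|\le L$, and $\|\nabla f_j(x^*)\|\le L$. For some $s>1$, the derivatives of $\nabla f_j$ of orders $1,\dots,\lceil s\rceil-1$ are bounded by $L$. The last of these is Hölder with exponent $s+1-\lceil s\rceil$ and constant $L$.

**Assumption 2 (Stochastic gradient).** The $\zeta_{j,t}$ are independent, $\zeta_{j,t}$ has the law of $\zeta_j$, and the stochastic gradients are unbiased. For some $p\ge2$,

$$\|\nabla g_j(x;\zeta_j)-\nabla g_j(x';\zeta_j)\|_p\le L\|x-x'\|,\qquad \|\nabla g_j(x^*;\zeta_j)\|_p\le c_f,\qquad S_j\succeq c_f^{-1}I .$$

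**Assumption 3 (Network).** The matrix $A$ is doubly stochastic, and $\rho=\|A-\mathbf 1\mathbf 1^\top/n\|<1$.

A problem is *Gaussian* if $g_j(x;\zeta_j)=f_j(x)+\zeta_j^\top x$ with independent $\zeta_j\sim N(0,S_j)$ and $S_j\succ0$. Assumption 1 then implies Assumption 2 for every $p$. Constants $c,C>0$ may change from line to line. They are uniform over problems that satisfy the assumptions with the same constants.

Put $\epsilon_{j,t}=G_{j,t}-\nabla f_j(x_{j,t})$ and $\epsilon^*_{j,t}=\nabla g_j(x^*;\zeta_{j,t})-\nabla f_j(x^*)$. From (2),

$$y_t=G_t+\sum_{\tau<t}A^{t-1-\tau}(A-I)G_\tau,\qquad \|A^l(A-I)\|\le2\rho^l,\tag{3}$$

$$\bar x_{t+1}=\bar x_t-\frac{\gamma_t}n\sum_j\nabla f_j(x_{j,t})-\gamma_t\bar\epsilon_t.\tag{4}$$

We now define the limiting covariance for $\alpha>0$. Let $m$ be the largest integer strictly below $1/\alpha$, and let $\bar m=\lfloor1/\alpha\rfloor$. These agree unless $1/\alpha$ is an integer.

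Let $\Phi_l(x)$ be the matrix with columns $\nabla x^\nu$, where $1\le|\nu|\le l+1$. Its columns form a basis of the polynomial gradient fields of degree at most $l$. This space is invariant under translations and dilations.

Let $\Lambda$ solve $H\Lambda+\Lambda H=S/n$. Take independent variables $Z\sim N(0,\Lambda)$ and $U$ uniform on $(0,1)$, and set $W=U^{-\alpha/2}Z$. Define

$$J_j=\mathbb E\big[\Phi_m(W)^\top S_j^{-1}\Phi_m(W)\big],\qquad V_j=\Phi_m(0)J_j^{-1}\Phi_m(0)^\top,\qquad \Sigma_\alpha=H^{-1}\Big(\sum_jV_j\Big)H^{-1}.\tag{5}$$

The matrix $J_j$ is finite because $\alpha m<1$. It is positive definite because $W$ has a density.

**Remark 1.** The vector $W$ describes a query made at a random time of the run, on the scale $\sqrt{\gamma_k}$. A Taylor term of degree $l$ in $\nabla f_j$ has size $k^{-\alpha l/2}$ on this scale. It dominates $k^{-1/2}$ exactly when $l\le m$, and (5) is the cost of estimating these terms. The matrix $\Sigma_\alpha$ does not depend on $A$, $a$ or $b$.

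## 3 The asymptotic normality for every decaying stepsize

The stability argument of [18] needs $\sum_t\gamma_t^2<\infty$. We first remove this condition.

**Lemma 1.** *Suppose that Assumptions 1–3 hold, and that $a$ is sufficiently small if $\alpha=0$. Then, for all $t$,*

$$\|\bar x_t-x^*\|_p\le C\sqrt{\gamma_t},\qquad \|x_t-\mathbf 1\otimes\bar x_t\|_p\le C\gamma_t .$$

*Proof.* Denote the two norms by $u_t$ and $v_t$, and put $D_t=1+\max_{\tau\le t}(u_\tau+v_\tau)$. Assumption 2 and (3) give $\|G_t\|_p+\|y_t\|_p\le CD_t$. Hence $v_{t+1}\le\rho v_t+C\gamma_tD_t$, and

$$v_t\le\rho^tv_0+C\gamma_tD_t.\tag{6}$$

For small $\gamma_t$, the map $x\mapsto x-\gamma_t\nabla f(x)/n$ contracts by $1-c\gamma_t$. If $\mathbb E[Y\mid X]=0$, a second-order expansion of the $p$th power of the norm and Hölder's inequality give $\|X+Y\|_p^2\le\|X\|_p^2+C\|Y\|_p^2$. Therefore (4) yields

$$u_{t+1}^2\le\big((1-c\gamma_t)u_t+C\gamma_tv_t\big)^2+C\gamma_t^2D_t^2\le(1-c\gamma_t)u_t^2+C\gamma_t(\rho^{2t}+\gamma_tD_t^2).\tag{7}$$

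These constants do not depend on $a$. If $\gamma_{t_0}$ is small, then (6) and (7) give

$$D_t^2\le CD_{t_0}^2+C\gamma_{t_0}D_t^2\qquad(t\ge t_0),$$

with $C$ independent of $t_0$. Choose $t_0$ with $C\gamma_{t_0}\le1/2$; for $\alpha=0$ this is the condition on $a$. Since $D_t$ grows by a bounded factor per step, $\sup_tD_t\le C$.

Now $v_t\le C\gamma_t$, and $u_{t+1}^2\le(1-c\gamma_t)u_t^2+C\gamma_t^2$ for $t\ge t_0$. As $\gamma_t-\gamma_{t+1}=o(\gamma_t^2)$, induction gives $u_t^2\le C\gamma_t$. □

Next we identify the empirical law of the queries, using a generator argument of the kind in [9]. Put

$$k_0=\lceil k/\log k\rceil,\qquad w_{j,t}=(x_{j,t}-x^*)/\sqrt{\gamma_k},$$

and write $\sum'$ for summation over $k_0\le t<k$.

**Lemma 2.** *Let $0<\alpha<1$, and suppose that Assumptions 1, 2 (with $p=4\bar m$) and 3 hold. For each homogeneous polynomial $q$ of degree $l\le2\bar m$,*

$$\frac1k\sum\nolimits'q(w_{j,t})=\mathbb E[q(Z)]\int_{1/\log k}^1u^{-\alpha l/2}\,du+o_p(1).$$

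*Proof.* Define

$$\mathcal L\psi(z)=-\frac1n(Hz)^\top\nabla\psi(z)+\frac1{2n^2}\operatorname{tr}\big(S\nabla^2\psi(z)\big).$$

In an eigenbasis of $H$, this operator is triangular on the monomials, with nonzero diagonal entries except at the constant. Also, $\mathbb E[\mathcal L\psi(Z)]=0$ for polynomials $\psi$. Hence $\mathcal L\psi=q-\mathbb E[q(Z)]$ for some polynomial $\psi$ of degree at most $l$.

Let $z_t=(\bar x_t-x^*)/\sqrt{\gamma_t}$ and $\delta_t=z_{t+1}-z_t$. We have $\gamma_t/\gamma_{t+1}=1+\mathcal O(1/t)$ and

$$\|\nabla f(x)-H(x-x^*)\|\le C\|x-x^*\|^{\min(s,2)}.$$

So (4) and Lemma 1 give $\|z_t\|_p\le C$ and

$$\|\delta_t+\sqrt{\gamma_t}\,\bar\epsilon_t^*\|_p\le C\gamma_t,\qquad \|\delta_t+\sqrt{\gamma_t}\,\bar\epsilon_t+\gamma_tHz_t/n\|_2\le C\gamma_tt^{-c}.$$

Expand $\psi(z_{t+1})$ to second order. Use the second estimate in the linear term, and the first in the quadratic term and the remainder. Since $\operatorname{Cov}(\bar\epsilon_t^*)=S/n^2$ and $p\ge\max(2l,4)$,

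$$\psi(z_{t+1})-\psi(z_t)=\gamma_t\mathcal L\psi(z_t)+M_t+R_t,\tag{8}$$

where the $M_t$ are martingale differences, $\|M_t\|_2\le C\sqrt{\gamma_t}$, and $\|R_t\|_1\le C\gamma_tt^{-c}$.

Put $\omega_t=(\gamma_t/\gamma_k)^{l/2}$, which is at most $C\log k$ for $t\ge k_0$. Multiply (8) by $\omega_t/(k\gamma_t)$ and sum. The weights are monotone, so summation by parts bounds the left side in $L^1$ by $C\log k/(k\gamma_k)$. The martingale sum has $L^2$ norm at most $C\log k/\sqrt{k\gamma_k}$. The remainders contribute at most $Ck_0^{-c}\log k$. Hence

$$\frac1k\sum\nolimits'\omega_t\big(q(z_t)-\mathbb E[q(Z)]\big)\to0\quad\text{in }L^1 .$$

By Lemma 1, $\|q(w_{j,t})-\omega_tq(z_t)\|_1\le C\omega_t\sqrt{\gamma_t}$, which tends to zero uniformly for $k_0\le t<k$. Finally, $k^{-1}\sum'\omega_t$ differs from the stated integral by $o(1)$. □

The estimator fits a polynomial gradient field to each agent's own observations.

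**Algorithm 2** (trajectory regression). Write $\Phi=\Phi_{\bar m}$.

1. Agent $j$ estimates its noise covariance by differencing, in the spirit of [18]:
$$\hat S_j=\frac1{2k}\sum\nolimits'(G_{j,t}-G_{j,t-1})(G_{j,t}-G_{j,t-1})^\top .$$
2. It computes
$$\Gamma_j=\sum\nolimits'\Phi(x_{j,t})^\top\hat S_j^{-1}\Phi(x_{j,t}),\qquad \hat F_j(x)=\Phi(x)\Gamma_j^{-1}\sum\nolimits'\Phi(x_{j,t})^\top\hat S_j^{-1}G_{j,t}.$$
3. The agents add their coefficients to form $\hat F=\sum_j\hat F_j$. Agent $i$ takes the zero $\hat x_i$ of $\hat F$ nearest to $x_{i,k}$, and the Jacobian $\hat H_i$ of $\hat F$ there.
4. The agents form $\hat V=k\sum_j\Phi(\hat x_j)\Gamma_j^{-1}\Phi(\hat x_j)^\top$. With $\hat\Sigma_i=\hat H_i^{-1}\hat V\hat H_i^{-1}$, agent $i$ reports
$$\mathcal C_{i,k}=\big\{x:\ k(x-\hat x_i)^\top\hat\Sigma_i^{-1}(x-\hat x_i)\le\chi^2_\beta(d)\big\}.$$

Here $\chi^2_\beta(d)$ is the upper $\beta$-quantile of the $\chi^2$ law with $d$ degrees of freedom. If an inverse or a zero does not exist, the output is arbitrary. Steps 1–2 need only running sums whose number does not depend on $k$. Steps 3–4 each need one summation over the network, for instance along a spanning tree.

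**Theorem 3 (Asymptotic normality).** *Let $0<\alpha<1$. Suppose that Assumptions 1 (with $s>1/\alpha$), 2 (with $p=4\bar m$) and 3 hold. Then, for every agent $i$,*

$$\sqrt k(\hat x_i-x^*)\xrightarrow{d}N(0,\Sigma_\alpha),\qquad \hat\Sigma_i\xrightarrow{p}\Sigma_\alpha,\qquad \|\hat H_i-H\|=\mathcal O_p(k^{-(1-\alpha)/2}).$$

*Moreover, $\mathbb P(x^*\in\mathcal C_{i,k})\to1-\beta$ uniformly over problems that satisfy the assumptions with the same constants.*

*Proof.* All estimates are uniform. We may therefore let the problem vary with $k$, provided that $H$ and the $S_j$ converge. Every sequence of problems has such a subsequence, so this also proves uniform coverage.

**Step 1: The Gram matrices.** The fit and $\hat V$ do not depend on the basis. We use the variable $w=(x-x^*)/\sqrt{\gamma_k}$ and a basis $\Psi_k(w)$ defined as follows. If $\bar m=m$, let $\Psi_k=\Phi_m$. Otherwise let

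$$\Psi_k=\big[\Phi_m,\ (\log\log k)^{-1/2}\Phi'\big],$$

where $\Phi'$ contains the homogeneous columns of degree $\bar m=1/\alpha$.

The integral in Lemma 2 converges if $\alpha l<2$, and equals $\log\log k$ if $\alpha l=2$. Writing $\Psi_{j,t}=\Psi_k(w_{j,t})$, we obtain

$$\frac1k\sum\nolimits'\Psi_{j,t}^\top S_j^{-1}\Psi_{j,t}\xrightarrow{p}\bar J_j.\tag{9}$$

Here $\bar J_j=J_j$ in the first case. In the second case,

$$\bar J_j=\operatorname{diag}\big(J_j,\ \mathbb E[\Phi'(Z)^\top S_j^{-1}\Phi'(Z)]\big).$$

In both cases $\Psi_k(0)\bar J_j^{-1}\Psi_k(0)^\top=V_j$. Lemma 2 also gives $k^{-1}\sum'\|\Psi_{j,t}\|^2=\mathcal O_p(1)$.

Since $\|G_{j,t}-\nabla g_j(x^*;\zeta_{j,t})\|_2\le C\sqrt{\gamma_t}$, the weak law for one-dependent sequences gives $\hat S_j\to S_j$ in probability. Thus (9) also holds with $\hat S_j$.

**Step 2: The fitted coefficients.** Let $P_j$ be the Taylor polynomial of $\nabla f_j$ at $x^*$ of degree $\bar m$. It is a gradient field. The remainder $r_j=\nabla f_j-P_j$ satisfies

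$$\|r_j(x)\|\le C\|x-x^*\|^{s'},\qquad s'=\min(s,\bar m+1)>1/\alpha.$$

The normal equations give $\sqrt k(\hat F_j-P_j)(x)=\Psi_k(w)\eta_j$, where

$$\eta_j=(\bar J_j+o_p(1))^{-1}\frac1{\sqrt k}\sum\nolimits'\Psi_{j,t}^\top\hat S_j^{-1}\big(\epsilon_{j,t}+r_j(x_{j,t})\big).$$

This sum is linear in the entries of $\hat S_j^{-1}$, so we may bound it entry by entry. By Lemma 1,

$$\|\Psi_{j,t}\|_4\le C\sqrt{\log k},\qquad \|r_j(x_{j,t})\|_2\le C\gamma_t^{s'/2}.$$

The contribution of $r_j$ is therefore $\mathcal O_p(k^{(1-\alpha s')/2}(\log k)^C)=o_p(1)$. Replacing $\epsilon_{j,t}$ by $\epsilon_{j,t}^*$ changes each entry by a martingale sum of variance at most $C\gamma_{k_0}\log k\to0$. The remaining martingale sums are $\mathcal O_p(1)$ by Step 1, so we may replace $\hat S_j$ by $S_j$.

We are left with $k^{-1/2}\sum'\Psi_{j,t}^\top S_j^{-1}\epsilon_{j,t}^*$. Its predictable covariance is the left side of (9), and the predictable covariances between agents vanish. The fourth moments of its increments sum to $\mathcal O(k^{-1}\log^2k)$. By the martingale central limit theorem [7, Corollary 3.1], the $\eta_j$ converge jointly to independent $N(0,\bar J_j^{-1})$ vectors.

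**Step 3: The zero.** Consider the polynomial map

$$\Xi_k(w)=\gamma_k^{-1/2}\hat F(x^*+\sqrt{\gamma_k}\,w)=Hw+Q_k(w)+(k\gamma_k)^{-1/2}\Psi_k(w)\sum_j\eta_j .$$

The polynomial $Q_k$ has only terms of degree at least two, with coefficients $\mathcal O(\sqrt{\gamma_k})$. On any fixed ball about the origin, $w\mapsto w-H^{-1}\Xi_k(w)$ is thus a contraction of the ball with probability tending to one. Its fixed point $\hat w$ is the only zero of $\Xi_k$ in that ball, and

$$\hat w=-(H^{-1}+o_p(1))\,\Xi_k(0).$$

Since $w_{i,k}=\mathcal O_p(1)$, every agent selects this zero with probability tending to one. Hence

$$\sqrt k(\hat x_i-x^*)=-(H^{-1}+o_p(1))\,\Psi_k(0)\sum_j\eta_j\xrightarrow{d}N(0,\Sigma_\alpha).$$

The Jacobian of $\Xi_k$ at $\hat w$ is $\hat H_i=H+\mathcal O_p((k\gamma_k)^{-1/2})$. Finally, $\hat w\to0$ in probability and Step 1 give $\hat V\to\sum_jV_j$ in probability. □

## 4 Optimality of the asymptotic covariance matrix

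### 4.1 The efficiency bound

Fix a Gaussian problem. A *vanishing perturbation* $\phi$ replaces $f_j$, at horizon $k$, by $f_j+\phi_{j,k}$. We require that $\phi_{j,k}\in C^\infty$ and that each of its derivatives of order at least one tends to zero uniformly. Write $x^*_\phi$ and $\mathbb P_\phi$ for the perturbed solution and the law of the run.

**Theorem 4 (Efficiency bound).** *Let $0<\alpha<1$. Fix a Gaussian problem satisfying Assumptions 1 (with $s>1/\alpha$) and 3.*

*(i) Let $\ell\ge0$ be bounded and continuous, with symmetric convex sublevel sets. Every sequence of estimators $\tilde x_k$ satisfies*

$$\sup_{\mathcal I}\ \liminf_{k\to\infty}\ \max_{\phi\in\mathcal I}\ \mathbb E_\phi\,\ell\big(\sqrt k(\tilde x_k-x_\phi^*)\big)\ \ge\ \mathbb E\,\ell\big(N(0,\Sigma_\alpha)\big),$$

*where $\mathcal I$ ranges over finite sets of vanishing perturbations.*

*(ii) Suppose that $\liminf_k\mathbb P_\phi(x_\phi^*\in\mathcal C_k)\ge1-\beta$ for every vanishing perturbation. If $k^{d/2}\operatorname{vol}(\mathcal C_k)\le v+o_p(1)$ under the fixed problem, then*

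$$v\ge\operatorname{vol}\{z:\ z^\top\Sigma_\alpha^{-1}z\le\chi_\beta^2(d)\}.$$

*Algorithm 2 attains both bounds.*

*Proof.* Attainment follows from the proof of Theorem 3, which allows convergent sequences of problems.

**Step 1: Local alternatives.** For $h=(h_1,\dots,h_n)$, let $q_j$ be the polynomial with $q_j(0)=0$ and $\nabla q_j=\Phi_mh_j$. Let $\chi$ be smooth, equal to one on $\{\|x-x^*\|\le1\}$, and supported in $\{\|x-x^*\|\le2\}$. Define

$$\phi_{j,k}(x)=\sqrt{\gamma_k/k}\ \chi(x)\,q_j\Big(\frac{x-x^*}{\sqrt{\gamma_k}}\Big)-\mathbb 1_{\{j=1\}}\,\varrho_k^\top x .$$

Put $Bh=-H^{-1}\Phi_m(0)\sum_jh_j$. Choose $\varrho_k$ so that the total perturbed gradient vanishes at $x^*+Bh/\sqrt k$. For large $k$ this means

$$\varrho_k=\nabla f\big(x^*+Bh/\sqrt k\big)+k^{-1/2}\Phi_m\big(Bh/\sqrt{k\gamma_k}\big)\sum_jh_j=o(k^{-1/2}).$$

In $\phi_{j,k}$, a monomial of degree $l+1$ in $x-x^*$ has coefficient $\mathcal O(k^{(\alpha l-1)/2})$. This tends to zero because $l\le m$. The perturbation is therefore vanishing, and $x_\phi^*=x^*+Bh/\sqrt k$ for large $k$.

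**Step 2: The likelihood ratio.** Each query is determined by earlier gradients. Under the fixed problem, the likelihood ratio $L_{k,h}$ of the whole run therefore satisfies

$$\log L_{k,h}=\sum_j\sum_{t<k}\Big[\nabla\phi_{j,k}(x_{j,t})^\top S_j^{-1}\zeta_{j,t}-\tfrac12\big\|S_j^{-1/2}\nabla\phi_{j,k}(x_{j,t})\big\|^2\Big].$$

Let

$$e_{j,t}=\nabla\phi_{j,k}(x_{j,t})-\mathbb 1_{\{t\ge k_0\}}k^{-1/2}\Phi_m(w_{j,t})h_j .$$

Apart from $\varrho_k$, this vector is bounded by $Ck^{-1/2}(1+\|w_{j,t}\|)^m$, and it vanishes unless $t<k_0$ or $\|x_{j,t}-x^*\|>1$. By Lemma 1 and $\alpha m<1$,

$$\sum_{t<k}\mathbb E\|e_{j,t}\|^2\le2k\|\varrho_k\|^2+\frac Ck\sum_{t<k_0}\Big(\frac{\gamma_t}{\gamma_k}\Big)^m+\frac Ck\sum\nolimits'\Big(\frac{\gamma_t}{\gamma_k}\Big)^m\gamma_t\ \to0 .$$

Lemma 2 and the martingale limit in the proof of Theorem 3 now give

$$\log L_{k,h}=h^\top\Delta_k-\tfrac12h^\top Jh+o_p(1),\qquad \Delta_k\xrightarrow{d}\Delta\sim N(0,J).\tag{10}$$

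Here $J=\operatorname{diag}(J_1,\dots,J_n)$, and $\Delta_k$ stacks the vectors $k^{-1/2}\sum'\Phi_m(w_{j,t})^\top S_j^{-1}\zeta_{j,t}$.

Under (10), the Hájek–Le Cam theorem [17, Theorem 3.11.5] bounds the local minimax risk for the parameter $x^*+Bh/\sqrt k$ below by $\mathbb E\,\ell(N(0,BJ^{-1}B^\top))$. Since $BJ^{-1}B^\top=\Sigma_\alpha$, part (i) follows.

**Step 3: Volume.** Fix $v'>v$. Let $E_k=\sqrt k(\mathcal C_k-x^*)$, replaced by the empty set if its volume exceeds $v'$. By (10), the alternatives are contiguous to the fixed problem, so this replacement preserves asymptotic coverage.

Put $\tilde L(h,\Delta)=\exp(h^\top\Delta-h^\top Jh/2)$. For each $h$, the variables $L_{k,h}$ are uniformly integrable, because they and their limit in law have mean one. Under the alternative, $\Delta_k$ converges in law to $\Delta+Jh$. Hence, for every $K$,

$$1-\beta-\mathbb P(\|\Delta+Jh\|>K)\le\liminf_k\mathbb E\big[\tilde L(h,\Delta_k);\ Bh\in E_k,\ \|\Delta_k\|\le K\big].\tag{11}$$

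Let $\pi=N(0,\sigma^2I)$. The measure $\tilde L(h,\Delta)\pi(dh)$ is a Gaussian law multiplied by a continuous function $M(\Delta)$, and $\mathbb E[M(\Delta)]=1$. Under that law, $Bh$ has covariance $B(J+\sigma^{-2}I)^{-1}B^\top$.

A set of volume at most $v'$ has at most the probability $p_\sigma(v')$ of the density ellipsoid of volume $v'$. Integrate (11) against $\pi$, apply Fatou's lemma, and let $K\to\infty$. This gives $1-\beta\le p_\sigma(v')$. Letting $\sigma\to\infty$ and $v'\downarrow v$ proves (ii). □

The alternatives converge to the given objective in all derivatives. Assuming more derivatives therefore does not lower the bound.

### 4.2 The size of the bound

Write $(x)_l=x(x+1)\cdots(x+l-1)$, with $(x)_0=1$.

**Theorem 5 (Cost of a large stepsize).** *Let $H$ and all $S_j$ be positive definite.*

*(i) If $1/2\le\alpha<1$, then $\Sigma_\alpha=H^{-1}SH^{-1}$. If $0<\alpha<1/2$, then $\Sigma_\alpha\succ H^{-1}SH^{-1}$.*

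*(ii) Suppose that $H$ and all $S_j$ are multiples of the identity. Then $\Sigma_\alpha=\kappa\,H^{-1}SH^{-1}$, where $\kappa=(M^{-1})_{00}$ and*

$$M_{ll'}=\frac{(d/2)_{l+l'}}{1-\alpha(l+l')}\Big(1+\frac{2l+2l'+4ll'}d\Big),\qquad0\le l,l'<\frac1{2\alpha}.$$

*In particular, for $1/4\le\alpha\le1/2$,*

$$\frac1\kappa=1-\frac{d+2}{d+8}\cdot\frac{1-2\alpha}{(1-\alpha)^2}.\tag{12}$$

*(iii) For fixed $H$ and $S_j$, every eigenvalue of $\Sigma_\alpha$ has order $\alpha^{-d/2}$ as $\alpha\to0$.*

*Proof.* By (5),

$$v^\top V_jv=\max_{\deg q\le m+1}\Big\{2v^\top\nabla q(0)-\mathbb E\big[\nabla q(W)^\top S_j^{-1}\nabla q(W)\big]\Big\}.\tag{13}$$

(i) The choice $q(w)=w^\top S_jv$ gives the value $v^\top S_jv$. It is optimal when $m=1$, because $\mathbb EW=0$. If $m\ge2$, add $\lambda(v^\top w)^3$ to it. The derivative at $\lambda=0$ is $-6\|v\|^2\mathbb E(v^\top W)^2$, which is nonzero for $v\ne0$. Hence $V_j\succ S_j$.

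(ii) After rescaling, take $S_j=\Lambda=I$. The maximizer with $q(0)=0$ is unique and linear in $v$, so it has the form $v^\top F(w)$. By uniqueness, $F$ commutes with all orthogonal maps. Thus $F(w)$ is $w$ times a polynomial in $\|w\|^2$.

For $v=e_1$ it therefore suffices to use the polynomials $q_l=2^{-l}w_1\|w\|^{2l}$ with $2l\le m$. Their gradients are

$$\nabla q_l=2^{-l}\|w\|^{2l}\big(e_1+2l\,w_1w/\|w\|^2\big),$$

and $\mathbb E\|W\|^{2l}=2^l(d/2)_l/(1-\alpha l)$. Their Gram matrix is $M$, so (13) equals $(M^{-1})_{00}$. Inverting the $2\times2$ case gives (12).

(iii) A linear change of variables and equivalence of norms reduce the claim to $S_j=\Lambda=I$. First replace $W$ by $Z$ in (13), and allow degree $2r+1$ or $2r+2$. The gradients of the Hermite polynomials $\mathrm{He}_\nu$ are orthogonal, with squared norms $|\nu|\,\nu!$. For $v=e_1$, the maximum is therefore

$$\kappa_r^0=\sum_{1\le|\nu|\le2r+1}\frac{(\partial_1\mathrm{He}_\nu(0))^2}{|\nu|\,\nu!}=\sum_{l=0}^r\frac1{2l+1}\binom{l+d/2}{l}\asymp r^{d/2}.\tag{14}$$

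For the second equality, only the indices $\nu=e_1+2\nu'$ contribute. Without the factor $1/|\nu|$, their generating function in $|\nu'|$ is $(1-z)^{-3/2}(1-z)^{-(d-1)/2}$.

The density of $W$ is at least $\mathbb E[U^{\alpha d/2}]$ times that of $Z$. Hence $\kappa\le(1+\alpha d/2)\kappa^0_{\lfloor m/2\rfloor}$.

For the reverse bound, let $u$ be a polynomial of degree at most $l$. With all functions evaluated at $Z$, Gaussian integration by parts gives

$$\mathbb E[(\|Z\|^2-d)u^2]=\mathbb E[Z^\top\nabla(u^2)]\le\tfrac12\mathbb E[\|Z\|^2u^2]+2\mathbb E\|\nabla u\|^2 .$$

Since $\mathbb E\|\nabla u\|^2\le l\,\mathbb Eu^2$, we get $\mathbb E[Z^\top\nabla(u^2)]\le(d+4l)\mathbb Eu^2$. Apply this to $u(\lambda\,\cdot)$ and integrate in $\log\lambda$ to obtain

$$\mathbb E\,u(\lambda Z)^2\le\lambda^{d+4l}\,\mathbb E\,u(Z)^2\qquad(\lambda\ge1).$$

For $\alpha\le1/(2d)$ and $l=\lfloor1/(8\alpha)\rfloor$, this yields $\mathbb E\,u(W)^2\le2\,\mathbb E\,u(Z)^2$. Restricting (13) to degree $l+1$ gives $\kappa\ge\kappa^0_{\lfloor l/2\rfloor}/2$. Now (14) proves (iii). □

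By Theorems 4 and 5, an ellipsoid of the classical size cannot be locally valid for $\alpha<1/2$, however its center is computed from the run. The common stepsize $a/\sqrt{t+b}$ is the last member of the family for which classical efficiency can be recovered.

## 5 Constant stepsizes and limited smoothness

When $\alpha s<1$, one polynomial no longer describes the gradient accurately over the region visited by the iterates. We must then count the queries that fall much closer to $x^*$. The next lemma provides the required density bounds.

**Lemma 6.** *Consider a Gaussian problem under the conditions of Lemma 1. There are $\varepsilon_0>0$ and $t_1$ such that the following holds for $t\ge t_1$. Let $T=1$ if $\alpha=0$, and otherwise let $T$ be an integer with $\varepsilon_0/4\le T\gamma_t\le\varepsilon_0$. Given $\mathcal F_{t-T}$, the point $x_{j,t}$ has a density $\pi_{j,t}$ with*

$$c\gamma_t^{-d/2}\exp\big(-C\|x-x^*\|^2/\gamma_t-Y_{j,t}\big)\le\pi_{j,t}(x)\le C\gamma_t^{-d/2},$$

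*where $Y_{j,t}\ge0$ is $\mathcal F_{t-T}$-measurable and $\mathbb EY_{j,t}\le C$.*

*Proof.* For $t-T\le\tau<t$, write $\zeta_{i,\tau}=T^{-1/2}\xi+\zeta'_{i,\tau}$, where

$$\xi=T^{-1/2}\Big(\sum_iS_i^{-1}\Big)^{-1}\sum_{i,\tau}S_i^{-1}\zeta_{i,\tau}.$$

The vector $\xi$ has law $N(0,(\sum_iS_i^{-1})^{-1})$. It is independent of $\mathcal F_{t-T}$ and of the residuals $\zeta'$. Condition on these, and write $x_{j,t}=\Upsilon(\xi)$.

Change $\xi$ so that every noise vector in the window moves by $\delta$. Let $\theta$ be the sum of the stepsizes in the window. We claim that the resulting change $\tilde x_{j,t}$ satisfies

$$\|\tilde x_{j,t}+\theta\delta\|\le\theta\|\delta\|/2.\tag{15}$$

For $\alpha=0$, the left side is zero. For $\alpha>0$ and large $t$, all stepsizes in the window lie in $[\gamma_t,2\gamma_t]$. Let $D$ be the largest change of a stacked iterate up to time $t$. By (3), each tracker changes by at most $C(D+\|\delta\|)$. Thus $D\le C\varepsilon_0(D+\|\delta\|)$, and so $D\le C\varepsilon_0\|\delta\|$ for small $\varepsilon_0$.

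By (4), the average changes by $-\theta\delta+\mathcal O(\theta D)$. As in (6), the disagreement changes by $\mathcal O(\gamma_t\|\delta\|)$. The left side of (15) is therefore at most $C(\varepsilon_0+1/T)\theta\|\delta\|$. This proves the claim for small $\varepsilon_0$ and large $t$.

By (15), $\Upsilon$ is a bi-Lipschitz bijection of $\mathbb R^d$ with scale $\theta/\sqrt T\asymp\sqrt{\gamma_t}$. The density of $\Upsilon(\xi)$ thus lies between

$$c\gamma_t^{-d/2}\exp\big(-C\|x-\Upsilon(0)\|^2/\gamma_t\big)\quad\text{and}\quad C\gamma_t^{-d/2}.$$

Lemma 1 and (15) give $\|\Upsilon(0)-x^*\|_2\le C\sqrt{\gamma_t}$. Average over the residuals and apply Jensen's inequality, with

$$Y_{j,t}=C\gamma_t^{-1}\,\mathbb E\big[\|\Upsilon(0)-x^*\|^2\mid\mathcal F_{t-T}\big].\qquad\square$$

Fix $S_1,\dots,S_n\succ0$ and $L>2\mu/n$. Let $\mathcal P_s$ be the class of Gaussian problems that satisfy Assumption 1. Define the minimax radius

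$$R_k=\inf\Big\{r:\ \sup_{\mathcal P_s}\mathbb P(\|\tilde x_k-x^*\|>r)\le\beta\ \text{ for some estimator }\tilde x_k\Big\}.$$

**Theorem 7 (Minimax radius).** *Let $s>1$, $0\le\alpha<1$ and $0<\beta<1/2$. Suppose that Assumption 3 holds, and that $a$ is sufficiently small if $\alpha=0$. Then, as $k\to\infty$,*

$$R_k\asymp k^{-\min\{1/2,\ s(2+\alpha d)/(4s+2d)\}}.$$

*Proof.* Put

$$h=\min\Big\{\sqrt{\gamma_k},\ \big(\gamma_k^{d/2}/k\big)^{1/(2s+d)}\Big\},\qquad N=k\big(h/\sqrt{\gamma_k}\big)^d .$$

The asserted rate is $N^{-1/2}$. According to which term attains the minimum, $N=k$ or $N=h^{-2s}$. In both cases, for large $k$,

$$h^s\le N^{-1/2},\qquad N\gamma_k\ge Nh^2\ge k^c.\tag{16}$$

**Step 1: Lower bound.** Take $f_j(x)=\mu\|x\|^2/n$, and put $h'=N^{-1/(2s)}$. Let $\psi$ be smooth and supported in the unit ball, with $\nabla\psi(0)=e_1$. Add $c_0h'^{\,s+1}\psi(x/h')$ to $f_1$.

For small $c_0$ and large $k$, both problems belong to $\mathcal P_s$. Their solutions are at least $c_0N^{-1/2}/(nL)$ apart. The Kullback–Leibler divergence of the first run with respect to the second is at most

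$$Cc_0^2N^{-1}\sum_{t<k}\mathbb P(\|x_{1,t}\|\le h').$$

The sum is at most $CN$. This is trivial if $N=k$. Otherwise $h'=h$, and it follows from Lemma 6.

By Pinsker's inequality, a small $c_0$ makes the total variation distance smaller than $1-2\beta$. No test then has both error probabilities at most $\beta$. Hence $R_k\ge cN^{-1/2}$.

**Step 2: The estimator.** Partition $\mathbb R^d$ into cubes of side $h$, and keep the polynomially many cubes that meet $\{\|x\|\le L\}$. For a cube $Q$ with center $c_Q$, let $\varphi_Q(x)$ list the monomials of degree less than $s$ in $(x-c_Q)/h$, multiplied by $\mathbb 1_Q(x)$. All sums below run over $k/2\le t<k$.

On each cube, agent $j$ regresses $G_{j,t}$ on $\varphi_Q(x_{j,t})$ by least squares. The Gram matrix is

$$\Gamma_{jQ}=\sum_t\varphi_Q(x_{j,t})\varphi_Q(x_{j,t})^\top .$$

Accept $Q$ if $\Gamma_{jQ}\succeq(N/\log k)I$ for every $j$. Let $\hat F_Q$ be the sum of the agents' fitted polynomials. Choose $\tilde x_k$ to minimize $\|\hat F_Q(x)\|$ over accepted cubes $Q$ and points $x$ in their closures. If no cube is accepted, output zero.

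**Step 3: The Gram matrices.** Take $T=1$ if $\alpha=0$, and $T=\lfloor\varepsilon_0/(2\gamma_k)\rfloor$ otherwise. Let $\bar\Gamma_{jQ}$ be the sum defining $\Gamma_{jQ}$, with each term conditioned on $\mathcal F_{t-T}$. Lemma 6 gives $\|\bar\Gamma_{jQ}\|\le CN$.

Split each entry of $\Gamma_{jQ}-\bar\Gamma_{jQ}$ according to $t$ modulo $T$. Each part is a martingale with bounded increments and predictable variance at most $CN/T$. By Freedman's inequality [5], its modulus exceeds $N/(T\log k)$ with probability at most $2\exp(-cN/(T\log^2k))$. By (16) and a union bound, with probability tending to one,

$$\|\Gamma_{jQ}-\bar\Gamma_{jQ}\|\le CN/\log k\quad\text{for all }j,Q.\tag{17}$$

In particular, each cube then receives at most $CN$ queries.

Call a cube *central* if it lies within distance $h$ of $x^*$. These cubes are deterministic and bounded in number. Since $h\le\sqrt{\gamma_k}$, Lemma 6 and Jensen's inequality give $\bar\Gamma_{jQ}\succeq cNe^{-\bar Y_j}I$ for central cubes. Here $\bar Y_j=\mathcal O_p(1)$ is the time average of $Y_{j,t}$. Hence $\|\Gamma_{jQ}^{-1}\|=\mathcal O_p(1/N)$ on central cubes, and they are accepted with probability tending to one.

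**Step 4: The error.** On the event (17), Taylor's theorem and the normal equations give

$$\sup_{x\in Q}\|\hat F_Q(x)-\nabla f(x)\|\le Ch^s+C\sum_j\|\Gamma_{jQ}^{-1}\|\Big(Nh^s+\Big\|\sum_t\varphi_Q(x_{j,t})\zeta_{j,t}^\top\Big\|\Big).\tag{18}$$

Each entry of the last sum is a martingale with conditionally Gaussian increments. On (17), its predictable variance is at most $CN$. By the exponential martingale bound, the probability that (17) holds and its modulus exceeds $u\sqrt N$ is at most $2e^{-cu^2}$.

Thus (18) is $\mathcal O_p(N^{-1/2}\log^{3/2}k)$ uniformly over accepted cubes, and $\mathcal O_p(N^{-1/2})$ on central cubes.

By strong convexity, $\mu\|\tilde x_k-x^*\|\le\|\nabla f(\tilde x_k)\|$. By the choice of $\tilde x_k$, this is at most the error (18) on the selected cube plus the error on the cube containing $x^*$. The uniform bound and (16) give $\|\tilde x_k-x^*\|=o_p(h)$. The selected cube is therefore central with probability tending to one, and $\|\tilde x_k-x^*\|=\mathcal O_p(N^{-1/2})$. All bounds are uniform over $\mathcal P_s$. □

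For $s\le2$, the condition $\alpha s>1$ is the one under which Polyak and Juditsky [14] prove asymptotic normality of the average. Theorem 7 shows that no estimator attains the rate $k^{-1/2}$ uniformly when $\alpha s<1$.

At a constant stepsize, the run still determines $x^*$ consistently, although the iterates do not converge. The rate $k^{-s/(2s+d)}$ is that of nonparametric regression at a point. This describes what replaces the theory of [18] at a constant stepsize when the target is $x^*$.

**Remark 2.** For $n=1$, Algorithm 1 is SGD. The proofs also apply unchanged to distributed SGD, where $y_t=G_t$ replaces (3).

## 6 Numerical illustration

Table 1 evaluates the variance factor $\kappa$ in (12). These are values of the asymptotic formula, not simulation results.

**Table 1.** Optimal variance relative to the sandwich variance, in the isotropic case.

| $\alpha$ | $d=1$ | $d=3$ | $d=10$ | $d\to\infty$ |
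|---|---|---|---|---|
| $1/2$ | 1.00 | 1.00 | 1.00 | 1.00 |
| $2/5$ | 1.23 | 1.34 | 1.59 | 2.25 |
| $1/3$ | 1.33 | 1.52 | 2.00 | 4.00 |
| $1/4$ | 1.42 | 1.68 | 2.45 | 9.00 |

For example, when $d=3$ and $\alpha=1/4$, the optimal ellipsoid is about 30% wider than the classical one.

Two features limit the practical reach of Algorithm 2. It fits $\binom{d+\bar m+1}{d}-1$ coefficients per agent, so it is suited to moderate $d$ and $1/\alpha$. Also, convergence to the limiting covariance can be very slow when $1/\alpha$ is at or near an integer.

## References

[1] D. Belomestny, A. Naumov, and S. Samsonov. Lower bounds on inference complexity for Polyak–Ruppert averaged stochastic gradient descent. *arXiv:2611.01155*, 2026.

[2] X. Chen, J. D. Lee, X. T. Tong, and Y. Zhang. Statistical inference for model parameters in stochastic gradient descent. *The Annals of Statistics*, 48(1):251–273, 2020.

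[3] A. Dieuleveut, A. Durmus, and F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. *The Annals of Statistics*, 48(3):1348–1382, 2020.

[4] J. C. Duchi and F. Ruan. Asymptotic optimality in stochastic optimization. *The Annals of Statistics*, 49(1):21–48, 2021.

[5] D. A. Freedman. On tail probabilities for martingales. *The Annals of Probability*, 3(1):100–118, 1975.

[6] E. W. Frees and D. Ruppert. Estimation following a sequentially designed experiment. *Journal of the American Statistical Association*, 85:1123–1129, 1990.

[7] P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

[8] J. Keslin and W. B. Wu. Strong Gaussian approximation of constant learning rate SGD: bias and trajectory inference. *arXiv:2610.14567*, 2026.

[9] D. Lamberton and G. Pagès. Recursive computation of the invariant distribution of a diffusion. *Bernoulli*, 8(3):367–405, 2002.

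[10] J. Li, Z. Lou, S. Richter, and W. B. Wu. Stochastic gradient descent: a nonlinear time series perspective. *arXiv:2610.20894*, 2026.

[11] X. Li, Q. Lei, and W. B. Wu. Beyond Gaussian calibration: local inference in decentralized SGD. *arXiv:2611.28370*, 2026.

[12] A. V. Nazin, B. T. Polyak, and A. B. Tsybakov. Passive stochastic approximation. *Automation and Remote Control*, 50:1563–1569, 1989.

[13] Y. Ni and X. Huo. Online covariance estimation in averaged SGD: improved batch-mean rates and minimax optimality via trajectory regression. *arXiv preprint*, 2026.

[14] B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*, 30(4):838–855, 1992.

[15] S. Pu and A. Nedić. Distributed stochastic gradient tracking methods. *Mathematical Programming*, 187:409–457, 2021.

[16] M. Sheshukova, D. Belomestny, A. Durmus, E. Moulines, A. Naumov, and S. Samsonov. Nonasymptotic analysis of stochastic gradient descent with the Richardson–Romberg extrapolation. In *International Conference on Learning Representations*, 2025.

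[17] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[18] S. Zhao and Y. Liu. Confidence region for distributed stochastic optimization problem via stochastic gradient tracking method. *Automatica*, 2024.
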